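# Arbitrarily Accurate Linear Formulations of the Worst-Case Battery Cost in Swapping Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the battery-swapping model of Mak, Rong and Shen (2013), the safety stock of a station is proportional to the worst-case expected square root of its demand rate. Rates are linear in independent bounded factors with known means and variances. Those authors bound this quantity by one conic term, whose relative error can be arbitrarily large. For all instances with nonnegative rates, we give a linear formulation with relative error at most $\epsilon$ and no new integer variables. Its size is $O(\nu\log(2/\epsilon)\log(2\nu/\epsilon))$, where $\nu$ counts the paths and nonzero factor loadings. Its relaxation is within a factor of five of the convex envelope of the station's cost. If no factor has loadings of both signs, this factor is three, and a formulation of near-quadratic size reduces it to $1+\epsilon$. In contrast, sums of square roots with nonnegative coefficients can require nearly $\epsilon^{-2}$ terms, even when $\nu$ is an arbitrarily small fixed power of $1/\epsilon$.

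*Key words:* electric vehicles; facility location; distributionally robust optimization; extended formulations

## 1. Introduction

An operator of battery-swapping stations must choose its sites before it knows how much traffic they will attract. Spare batteries account for much of the resulting cost. A station needs a stock proportional to its demand rate, plus a safety stock proportional to the square root of that rate. The square root is what rewards pooling, so errors in this term distort the choice between a few large stations and many small ones.

Mak, Rong and Shen (2013), henceforth MRS, model the rates with $L$ independent factors of known mean, variance and support. For nonnegative loadings and supports, they show that the worst case is a product of two-point distributions, which has up to $2^L$ scenarios. Their central bound (their Proposition 2) replaces the resulting expectation by a multiple of the square root of mean demand. They prove asymptotic tightness when the factors have identical statistics up to scale and none dominates. For a given instance, however, the accuracy cannot be adjusted.

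In this paper, we replace that bound by one of any prescribed accuracy $\epsilon\in(0,1]$. We keep the independence assumption and otherwise require only that demand rates be nonnegative. Let $n$ be the number of paths, let $\nu$ be $n$ plus the number of nonzero loadings, and put
$$W=\ln(2/\epsilon)\,\ln(2\nu/\epsilon).$$
We obtain three results.

1. A linear system of size $O(\nu W)$ overestimates the worst-case expectation by a factor of at most $1+\epsilon$ at every binary assignment of paths to a station. Its relaxation is at least one fifth of the convex envelope (Proposition 2, the main result).
2. Suppose that no factor has loadings of both signs, which includes the setting of the MRS bound. Then one fifth improves to one third, and a system of size $O(n\nu W)$ matches the envelope within $1+\epsilon$ (Proposition 3).
3. No sum of square roots of affine functions with nonnegative coefficients can achieve such sizes in general. For each fixed $d$, some instances with $\nu=O(\epsilon^{-2/d})$ require $\Omega(\epsilon^{-2}/\ln^2(1/\epsilon))$ terms (Proposition 4).

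These results concern the expected cost. We do not improve the treatment of the grid chance constraints or the goal-driven model in MRS.

Earlier work is discussed in §2, and §3 sets up the problem. The formulations are developed in §4 and compared with conic bounds in §5. We close in §6. Proofs of the numbered results are in the appendix.

## 2. Literature Review

Square-root inventory costs are commonly handled by conic integer programming (Atamtürk et al. 2012). They are submodular, so their convex envelope is the Lovász (1983) extension, which is described by exponentially many polymatroid inequalities (Atamtürk and Narayanan 2008). For battery swapping, Qi et al. (2023) and Xu et al. (2026) generate such inequalities iteratively, the latter over an explicit list of scenarios. Our formulations list neither the scenarios nor these inequalities.

Exponentially large worst-case product distributions also arise under other moment information (Postek et al. 2018). To our knowledge, the strongest general tool for compressing the MRS expectation is sparsification. Jambulapati et al. (2023, Theorem 1.1) show that any sum of seminorms on $\mathbb R^n$ can be approximated within relative error $\epsilon$ by reweighting $O(\epsilon^{-2}n\log(n/\epsilon)(\log n)^{2.5})$ of its terms. This applies to the MRS expectation, with one cone for each retained scenario. The recent sparsifiers of Bao et al. (2026) for general submodular sums also scale as $\epsilon^{-2}$. We reduce the dependence on $1/\epsilon$ from quadratic to polylogarithmic, and we show that no choice of scenarios can do so.

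Our construction draws on several known ideas:

- The extremal property of two-point laws for exponential moments goes back to Bennett (1962).
- Li and Deshpande (2019) use exponential sums to factor expected utilities over independent variables.
- We follow Beylkin and Monzón (2010) in discretizing a power function and analyzing the error by Poisson summation.
- Our first formulation is related to the probability chains of O'Hanley et al. (2013). Its analysis adapts the argument for the prophet inequality (Krengel and Sucheston 1978, Samuel-Cahn 1984).
- Our second formulation adapts the token-passing idea of Alaei et al. (2012), who give a quadratic-size description of feasible single-item auctions with independent bidders.
- The lower bound uses the high rank of perturbed identity matrices, in the spirit of Alon (2009).

## 3. Problem Description and Notation

### 3.1. Demand Model

Let $P$ be the set of travel paths, with $n=|P|$. The demand rate on path $p$ is
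$$\lambda_p=\sum_{l=1}^L\hat\lambda_{pl}\tilde z_l .$$
Factors whose loadings $\hat\lambda_{pl}$ are all zero are deleted.

**Assumption 1.** *The factors are independent. Factor $l$ lies in the bounded interval $[\underline z_l,\bar z_l]$ and has mean $\mu_l$ and variance $\sigma_l^2$. The family $\mathbb F$ of such joint distributions is nonempty.*

**Assumption 2.** *Every $\lambda_p$ is nonnegative on the box $\prod_l[\underline z_l,\bar z_l]$.*

Both assumptions are in force throughout. We call an instance *sign-consistent* if no factor has both a positive and a negative loading. The MRS bound requires nonnegative loadings and supports, which imply Assumption 2 and sign consistency. Mixed signs allow a factor to move traffic from one path to another.

### 3.2. Battery Cost

Let $y\in\{0,1\}^P$ indicate the paths served by a station. Define
$$\Lambda(y)=\sum_{p\in P}\lambda_py_p,\qquad F(y)=\sup_{\mathbb P\in\mathbb F}E_{\mathbb P}\sqrt{\Lambda(y)},\qquad \bar\lambda_p=\sum_l\hat\lambda_{pl}\mu_l .$$
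The cost-concerned model of MRS is
$$\min_{(X,Y)\in\mathcal X}\ \sum_{j\in J}\Big(f_jX_j+ht\sum_{p\in P}\bar\lambda_pY_{jp}+h\Phi^{-1}(\alpha)\sqrt t\,F(Y_j)\Big).\tag{1}$$
Here $X_j$ opens site $j$ at cost $f_j\ge0$, and $Y_j$ is its assignment vector. The holding cost is $h\ge0$, the recharging time is $t>0$, and the service level is $\alpha\in(1/2,1)$. The nonempty set $\mathcal X$ of feasible binary designs can be arbitrary for our purposes.

### 3.3. Formulations and Their Strength

A *linear formulation* is a system of linear inequalities in $y$, a cost variable $\tau$ and continuous auxiliary variables. Its *size* is the total number of variables, inequalities and nonzero coefficients. Its *value* $G(y)$ is the least feasible $\tau$ for a given $y\in[0,1]^P$. The value is convex in $y$.

The *convex envelope* $\check F$ is the largest convex function on $[0,1]^P$ that is at most $F$ at binary points. It equals $F$ at those points and is the strongest possible convex relaxation for a single station.

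## 4. Cost-Concerned Model

We first express the worst-case expectation through a collection of probabilities. We then represent those probabilities by linear recursions.

### 4.1. Distributionally Robust Bound on Expected Cost

For $\sigma_l>0$, let $D_l^+$ and $D_l^-$ be the two-point laws with mean $\mu_l$ and respective supports
$$\Big\{\mu_l-\frac{\sigma_l^2}{\bar z_l-\mu_l},\ \bar z_l\Big\},\qquad\Big\{\underline z_l,\ \mu_l+\frac{\sigma_l^2}{\mu_l-\underline z_l}\Big\}.$$
The set $\mathcal D_l$ of *candidate laws* contains $D_l^+$ if factor $l$ has a positive loading, and $D_l^-$ if it has a negative one. If $\sigma_l=0$, it contains only the point mass at $\mu_l$. The following lemma is a signed version of Proposition 1 of MRS.

**Lemma 1.** *Every product of candidate laws belongs to $\mathbb F$. For each binary $y$, one such product $D^*$ minimizes $E_{\mathbb P}e^{-s\Lambda(y)}$ over $\mathbb F$ for all $s\ge0$ simultaneously. Moreover, $F(y)=E_{D^*}\sqrt{\Lambda(y)}$.*

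Next, we split each rate into nonnegative pieces. Let $b_{pl}=\min\{\hat\lambda_{pl}\underline z_l,\hat\lambda_{pl}\bar z_l\}$, and put
$$\xi_{pl}(z)=\hat\lambda_{pl}z-b_{pl}\quad(l\ge1),\qquad \xi_{p0}=\sum_{l\ge1}b_{pl}.$$
Assumption 2 gives $\xi_{p0}\ge0$. We regard $l=0$ as a constant factor with one candidate law. Then $\lambda_p=\sum_{l=0}^L\xi_{pl}(\tilde z_l)$, and at most $\nu$ of the pieces are not identically zero.

Fix $\epsilon\in(0,1]$. For $k\in\mathbb Z$, define
$$\eta=\frac{\epsilon}{12},\quad \Delta=\min\Big\{1,\frac{\pi^2}{\ln(1/\eta)}\Big\},\quad s_k=e^{k\Delta},\quad \omega_k=\frac{\Delta}{2\sqrt{\pi s_k}},\quad\gamma_k=\frac{\omega_k}{1-5\eta},$$
$$\rho_k(c)=\begin{cases}1-e^{-s_kc}&\text{if }\eta^2/\nu\le s_kc\le\eta^{-2},\\0&\text{otherwise.}\end{cases}\tag{2}$$
The window in (2) makes the size of our formulations independent of the magnitudes of the data.

**Lemma 2.** *For each $c\ge0$, only $O(W)$ of the numbers $\rho_k(c)$ are nonzero. For any list of at most $\nu$ nonnegative numbers $c_i$ with sum $x$,*
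$$\sqrt x\le\sum_k\gamma_k\Big[1-\prod_i\big(1-\rho_k(c_i)\big)\Big]\le\sum_k\gamma_k(1-e^{-s_kx})\le(1+\epsilon)\sqrt x .\tag{3}$$
*These conclusions persist if the window is enlarged by a factor of at most two at either end, and each $\gamma_k$ and $\rho_k(c)$ is rounded down with relative error at most $\eta$.*

For each $k$, consider the following experiment. Draw each factor from a candidate law. Given these draws, factor $l$ *marks* path $p$ with probability $\rho_k(\xi_{pl}(\tilde z_l))$, independently over pairs $(p,l)$. Over all choices of candidate laws, the largest probability that some served path is marked is
$$H_k(y)=1-\prod_{l=0}^L\ \min_{D\in\mathcal D_l}\ E_{z\sim D}\prod_{p\in P}\big(1-\rho_k(\xi_{pl}(z))\,y_p\big).\tag{4}$$

**Proposition 1.** *The function $U=\sum_k\gamma_kH_k$ satisfies $F(y)\le U(y)\le(1+\epsilon)F(y)$ for every binary $y$.*

### 4.2. A Formulation of Near-Linear Size

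Fix $k$, which we suppress where possible. For each factor $l$ and each atom $z$ of its candidate laws, list the paths $p_1,\dots,p_m$ for which
$$\rho_r:=\rho_k(\xi_{p_rl}(z))>0.$$
The list and its length $m$ depend on $(k,l,z)$. Put $v_{-1}=0$, and let $u_0^{lz}$ stand for $v_{l-1}$. For $l=0,\dots,L$, impose
$$u_r^{lz}\ge u_{r-1}^{lz},\qquad u_r^{lz}\ge(1-\rho_r)u_{r-1}^{lz}+\rho_ry_{p_r}\qquad(r=1,\dots,m),\tag{5}$$
$$v_l\ge\sum_zD(\{z\})\,u_m^{lz}\qquad(D\in\mathcal D_l).\tag{6}$$
If all lists of factor $l$ are empty, identify $v_l$ with $v_{l-1}$ and write no constraints. Omit any $k$ for which all lists are empty. The remaining systems are linked by
$$\tau\ge\sum_k\gamma_kv_L^k.\tag{7}$$

**Proposition 2 (main result).** *Under Assumptions 1 and 2, formulation (5)–(7) has size $O(\nu W)$. Its value $G_1$ satisfies*
$$F(y)\le G_1(y)\le(1+\epsilon)F(y)\qquad\text{for }y\in\{0,1\}^P,$$
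$$\tfrac15\check F(y)\le G_1(y)\le(1+\epsilon)\check F(y)\qquad\text{for }y\in[0,1]^P.$$
*For sign-consistent instances, $1/5$ can be replaced by $1/3$. For rational data and $\epsilon$, a version with rational coefficients and the same guarantees can be built deterministically in time polynomial in the input length and $\log(1/\epsilon)$.*

The recursion describes a decision maker who sees the marks one at a time and may stop at a marked path $p$ to collect $y_p$. When $y$ is binary, stopping at the first marked served path is optimal, and the value is $H_k(y)$. When $y$ is fractional, the loss from lacking foresight is bounded by a constant factor.

### 4.3. A Formulation of the Convex Envelope

For sign-consistent instances, we can remove this loss by remembering the best marked path. Each factor now has one candidate law, denoted by $D_l$. Add a dummy path $0$ with $y_0=0$, and make one copy of each auxiliary variable for every $i\in P\cup\{0\}$.

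Put $v_{-1}(i)=y_i$ and $u_0^{lz}(i)=v_{l-1}(i)$. With the same lists and conventions as before, impose
$$u_r^{lz}(i)\ge u_{r-1}^{lz}(i),\qquad u_r^{lz}(i)\ge(1-\rho_r)u_{r-1}^{lz}(i)+\rho_ru_{r-1}^{lz}(p_r),\tag{8}$$
$$v_l(i)\ge\sum_zD_l(\{z\})\,u_m^{lz}(i),\qquad\tau\ge\sum_k\gamma_kv_L^k(0).\tag{9}$$

**Proposition 3.** *For a sign-consistent instance satisfying Assumptions 1 and 2, formulation (8)–(9) has size $O(n\nu W)$. Its value $G_2$ satisfies*
$$\check F(y)\le G_2(y)\le(1+\epsilon)\check F(y)\qquad\text{for all }y\in[0,1]^P.$$
*The statement on rational construction in Proposition 2 also applies.*

### 4.4. Solution Accuracy

Replace each $F(Y_j)$ in (1) by a variable $\tau_j$ with its own copy of an applicable formulation. All terms in (1) are nonnegative, so the new objective lies between the true cost and $1+\epsilon$ times that cost at every design. An optimal solution of the new model is therefore within a factor $1+\epsilon$ of the best design in $\mathcal X$. If the chance constraints are replaced by the conic restrictions of MRS, this guarantee is relative to the restricted feasible set.

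High accuracy adds little to the size. By (2), each value of a demand piece appears for at most $1+\ln(\nu/\eta^4)/\Delta$ indices $k$. With $\nu=10^4$, this means at most 38 indices for $\epsilon=10^{-2}$ and at most 123 for $\epsilon=10^{-6}$.

## 5. Comparisons with Conic Bounds

### 5.1. One Square Root

The MRS upper bound is $\bar\Psi\big(\sum_p\bar\lambda_py_p^2\big)^{1/2}$, where
$$\bar\Psi=\sqrt{a'}-\frac{a'-1}{\sqrt{a'}+\sqrt{1-b'^2/(L(a'-1))}},\qquad a'=\max_l\frac{\bar z_l}{\mu_l},\quad b'=\min_l\frac{\sigma_l}{\mu_l}.$$
MRS report small errors on random instances. Two examples show that the worst case is different.

First, let $n=L\ge2$ and $\lambda_p=\tilde z_p$. Give each factor support $[0,a]$, mean $1$ and variance $a-1>0$, which forces it to take only the values $0$ and $a$. A station serving one path has $F=a^{-1/2}$. With $r=\sqrt{1-1/L}$, the bound is
$$\bar\Psi=\frac{1+r\sqrt a}{\sqrt a+r}\ge r.$$
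It is too large by a factor of at least $\sqrt{a(1-1/L)}$, which is unbounded in $a$.

Second, take deterministic rates $\lambda_p=4^p$ for $p=1,\dots,n$, so that the bound is exact at binary points. At $y_p=2^{-p}$, its relaxation equals $\sqrt n$. The linear function $\frac12\sum_p2^py_p$ is at most $F$ at binary points, so $\check F(y)\ge n/2$. The conic relaxation thus loses a factor of at least $\sqrt n/2$, whereas (5)–(7) loses at most three.

### 5.2. Sums of Square Roots

The MRS bound, sample averages and scenario sparsifiers all take the following form at binary points:
$$S(y)=\sum_{r=1}^N\Big(c_{r0}+\sum_{p\in P}c_{rp}y_p\Big)^{1/2},\qquad c_{r0},c_{rp}\ge0.\tag{10}$$
The next result limits this whole class, even when the coefficients are unrelated to any demand scenario.

**Proposition 4.** *For every integer $d\ge1$, there are constants $c_d,C_d,\epsilon_d>0$ with the following property. For each $0<\epsilon\le\epsilon_d$, there is an instance with nonnegative loadings and supports and with $\nu\le C_d\epsilon^{-2/d}$, on which every function (10) satisfying $|S-F|\le\epsilon F$ at all binary points has*
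$$N\ge\frac{c_d\,\epsilon^{-2}}{\ln^2(1/\epsilon)}.$$

Since $d$ is arbitrary, no bound $N\le\mathrm{poly}(\nu)\,\epsilon^{-2+\delta}$ with fixed $\delta>0$ holds for this class. The exponent two obtained by sparsification is therefore optimal within it. For $d=8$, our two formulations have sizes $O(\epsilon^{-1/4})$ and $O(\epsilon^{-1/2})$ on the same instances, up to logarithmic factors.

## 6. Conclusion

With independent bounded factors and nonnegative rates, the worst-case battery cost has linear formulations of any prescribed relative accuracy. Their size is nearly linear in the demand data and polylogarithmic in the inverse error. For sign-consistent instances, near-quadratic size also captures the convex envelope of each station's cost to that accuracy.

Our guarantees concern size and relaxation strength, and we have not measured solution times. Two questions remain open here: whether the envelope can be captured at near-linear size with the same dependence on $\epsilon$, and whether Proposition 3 extends to loadings of mixed sign.

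## Appendix. Proofs

We use the identity
$$\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-sx})s^{-3/2}\,ds,\qquad x\ge0.\tag{11}$$

### Proof of Lemma 1

Fix a factor with $\sigma>0$ and drop its index. Feasibility implies $\underline z<\mu<\bar z$. It also implies $\sigma^2\le(\bar z-\mu)(\mu-\underline z)$, because $E(\bar z-\tilde z)(\tilde z-\underline z)\ge0$. Hence $x=\mu-\sigma^2/(\bar z-\mu)$ lies in $[\underline z,\bar z)$. The law $D^+$ has variance $(\bar z-\mu)(\mu-x)=\sigma^2$, so it is feasible. By reflection, so is $D^-$.

For $\theta\ge0$, let $q$ be the polynomial of degree at most two that matches $e^{-\theta z}$ in value and slope at $x$, and in value at $\bar z$. The Hermite remainder formula gives, for some $z'$ depending on $z$,
$$e^{-\theta z}-q(z)=\frac{\theta^3e^{-\theta z'}}{6}(z-x)^2(\bar z-z)\ge0\qquad(z\le\bar z).$$
The expectation of $q$ is the same under all feasible laws, and the remainder vanishes on the support of $D^+$. Thus $D^+$ minimizes $Ee^{-\theta\tilde z}$. By reflection, $D^-$ minimizes it for $\theta\le0$.

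Let $w_l=\sum_p\hat\lambda_{pl}y_p$. For each nonconstant factor, choose $D_l^+$ if $w_l>0$, $D_l^-$ if $w_l<0$, and any candidate if $w_l=0$. These choices belong to $\mathcal D_l$. By independence, their product minimizes $Ee^{-s\Lambda(y)}=\prod_lEe^{-sw_l\tilde z_l}$ for every $s\ge0$. Identity (11) and Tonelli's theorem give the last assertion. ∎

### Proof of Lemma 2

The window contains at most $1+\ln(4\nu/\eta^4)/\Delta=O(W)$ indices, even after enlargement.

*Step 1: the full sum.* Put $T(x)=\sum_k\omega_k(1-e^{-s_kx})$. We claim that
$$|T(x)-\sqrt x|\le\eta\sqrt x\qquad(x\ge0).\tag{12}$$
The case $x=0$ is immediate. For $x>0$, let $g(u)=(1-e^{-e^u})e^{-u/2}$, so that
$$\frac{T(x)}{\sqrt x}=\frac{\Delta}{2\sqrt\pi}\sum_kg(k\Delta+\ln x).$$
Substituting $s=e^u$ and integrating by parts gives
$$\hat g(\zeta):=\int_{\mathbb R}g(u)e^{-i\zeta u}\,du=\frac{\Gamma(\frac12-i\zeta)}{\frac12+i\zeta}.$$
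In particular, $\hat g(0)=2\sqrt\pi$. Since $|\Gamma(\frac12-i\zeta)|^2=\pi/\cosh(\pi\zeta)$, we have $|\hat g(\zeta)|\le\sqrt{2\pi}\,e^{-\pi|\zeta|/2}/|\zeta|$ for $\zeta\ne0$.

The function $g$ is continuous and $0\le g(u)\le e^{-|u|/2}$, so Poisson summation applies. Using $\Delta\le1$, we obtain
$$\Big|\frac{T(x)}{\sqrt x}-1\Big|\le\frac1{2\sqrt\pi}\sum_{j\ne0}\Big|\hat g\Big(\frac{2\pi j}{\Delta}\Big)\Big|\le\frac1{\sqrt2\,\pi}\sum_{j\ge1}e^{-\pi^2j/\Delta}\le e^{-\pi^2/\Delta}\le\eta.$$

*Step 2: the window.* We have $1-e^{-\Delta/2}\ge\Delta/3$ and $3<2\sqrt\pi$. Summing geometric series therefore gives, for every $A>0$,
$$\sum_{k:\,s_k>A}\omega_k\le A^{-1/2},\qquad\sum_{k:\,s_k<A}\omega_ks_k\le A^{1/2}.\tag{13}$$
Discard the $c_i$ that are zero. If none remain, (3) is trivial. Otherwise, let $c_*$ be the largest, and let
$$T'=\sum_k\omega_k\Big[1-\prod_i(1-\rho_k(c_i))\Big].$$
By (13), the indices with $s_kc_*>\eta^{-2}$ contribute at most $\eta\sqrt{c_*}\le\eta\sqrt x$ to $T(x)-T'$.

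At every other index, the window removes only those $i$ with $s_kc_i<\eta^2/\nu$. As $1-e^{-u}$ is 1-Lipschitz on $[0,\infty)$, these indices contribute at most
$$\sum_ic_i\sum_{k:\,s_k<\eta^2/(\nu c_i)}\omega_ks_k\le\frac{\eta}{\sqrt\nu}\sum_i\sqrt{c_i}\le\eta\sqrt x,$$
by (13) and the Cauchy–Schwarz inequality. Together with (12), this yields $T'\ge(1-3\eta)\sqrt x$.

*Step 3: rounding and scaling.* Enlarging the window can only increase $T'$. Multiplying each $\rho_k(c_i)$ by a factor in $[1-\eta,1]$ leaves each bracket at least $1-\eta$ times its former value. To see this, view the bracket as the probability of at least one success, and retain each success independently with probability at least $1-\eta$. Rounding $\gamma_k$ loses at most another factor $1-\eta$. Since $(1-\eta)^2(1-3\eta)\ge1-5\eta$, the first inequality in (3) holds.

The second inequality follows from $\rho_k(c)\le1-e^{-s_kc}$. The third follows from (12) and $(1+\eta)/(1-5\eta)\le1+\epsilon$. ∎

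### Proof of Proposition 1

Fix a binary $y$ and the law $D^*$ of Lemma 1. For a product $D$ of candidate laws, let $H_k^D$ be the probability that some served path is marked. Then $H_k(y)=\max_DH_k^D$.

For each realization of the factors, apply the first inequality in (3) to the nonzero pieces $\xi_{pl}$ of the served paths. Taking expectations under $D^*$ gives
$$F(y)\le\sum_k\gamma_kH_k^{D^*}\le U(y).$$
Conversely, $\rho_k(c)\le1-e^{-s_kc}$ and Lemma 1 imply, for every $D$,
$$H_k^D\le1-E_De^{-s_k\Lambda(y)}\le1-E_{D^*}e^{-s_k\Lambda(y)}.$$
Maximize over $D$ for each $k$, and sum with weights $\gamma_k$. The last inequality in (3) gives $U(y)\le(1+\epsilon)F(y)$. ∎

### Proof of Proposition 2

*Size and construction.* There are at most $\nu$ nonzero pieces, each evaluated at no more than four atoms. Each value enters $O(W)$ lists, so there are $O(\nu W)$ list entries. Each entry creates one variable and two inequalities with at most three nonzeros. Every pair $(k,l)$ for which (6) is written has at least one entry, and it creates one variable and at most two such inequalities. Constraint (7) has one term per retained $k$. The size is thus $O(\nu W)$.

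For rational data, all atoms and their probabilities are rational. An index used for a piece of value $c>0$ satisfies $|k\Delta|\le|\ln c|+\ln(2\nu/\eta^2)$. The windows and coefficients can therefore be computed in polynomial time to the tolerances allowed by Lemma 2.

*Binary points.* Each auxiliary variable is bounded below by nondecreasing functions of earlier variables. The componentwise least solution is therefore
$$u_r=u_{r-1}+\rho_r(y_{p_r}-u_{r-1})^+,\qquad v_l=\max_{D\in\mathcal D_l}\sum_zD(\{z\})u_m^{lz}.\tag{14}$$
This solution determines $G_1$. All its entries lie in $[0,1]$, and $v_l$ is nondecreasing in $l$.

For binary $y$, the first equation becomes $1-u_r=(1-u_{r-1})(1-\rho_ry_{p_r})$. Hence $1-v_l$ equals $1-v_{l-1}$ times the $l$th factor of the product in (4). It follows that $v_L^k=H_k(y)$ and $G_1(y)=U(y)$. Proposition 1 gives the bounds at binary points. Because $G_1$ is convex, it also gives $G_1\le(1+\epsilon)\check F$ on the cube.

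*Fractional points.* For $\theta\in[0,1)$, let $y^\theta$ be the indicator vector of $\{p:y_p>\theta\}$. Since $y=\int_0^1y^\theta\,d\theta$, convexity gives
$$\check F(y)\le\int_0^1F(y^\theta)\,d\theta\le\sum_k\gamma_k\int_0^1H_k(y^\theta)\,d\theta.\tag{15}$$
Fix $k$. Let $M_l$ be the largest $y_p$ among the paths marked by factor $l$, with $M_l=0$ if there are none. Conditional on $\tilde z_l=z$, recursion (14) yields
$$u_m-u_0=\sum_r\rho_r(y_{p_r}-u_{r-1})^+\ge\sum_r\rho_r(y_{p_r}-u_m)^+\ge E[(M_l-u_m)^+\mid z].$$
Because $v_L\ge v_{l-1}=u_0$, we have $(M_l-v_L)^+\le(u_m-u_0)+(M_l-u_m)^+$. Thus $E[(M_l-v_L)^+\mid z]\le2(u_m-u_0)$. Averaging over $z$ gives
$$E_D(M_l-v_L)^+\le2(v_l-v_{l-1})\qquad(D\in\mathcal D_l).\tag{16}$$

By (4) and the union bound,
$$H_k(y^\theta)\le\sum_l\sum_{D\in\mathcal D_l}\Pr\nolimits_D(M_l>\theta).$$
Use this estimate for $\theta>v_L$, and use $H_k\le1$ otherwise. With $\kappa=\max_l|\mathcal D_l|$, inequality (16) gives
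$$\int_0^1H_k(y^\theta)\,d\theta\le v_L+2\kappa\sum_{l=0}^L(v_l-v_{l-1})=(1+2\kappa)v_L.$$
Substitution in (15) yields $\check F\le(1+2\kappa)G_1$. We always have $\kappa\le2$, and $\kappa=1$ for sign-consistent instances. ∎

### Proof of Proposition 3

The size and construction claims follow from the preceding count, with $n+1$ copies of each variable and inequality. The value is again attained at the componentwise least solution.

Fix $k$ and $y\in[0,1]^P$. Let $N_{l,r}$ be the largest $y_p$ among the paths marked by factors $0,\dots,l-1$ or by the first $r$ entries in the current list of factor $l$. Set it to zero if there are none. We show by induction that, for all $i$,
$$u_r^{lz}(i)=E[\max\{y_i,N_{l,r}\}\mid\tilde z_l=z],\qquad v_l(i)=E\max\{y_i,M_0,\dots,M_l\}.$$
The claim holds for $v_{-1}(i)=y_i$. By independence of the factors, the claim for $v_{l-1}$ implies the claim for $u_0^{lz}$.

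For the step from $r-1$ to $r$, define the nondecreasing function
$$\varphi(a)=E[\max\{a,N_{l,r-1}\}\mid\tilde z_l=z].$$
The least value permitted by (8) is
$$(1-\rho_r)\varphi(y_i)+\rho_r\max\{\varphi(y_i),\varphi(y_{p_r})\}=(1-\rho_r)\varphi(y_i)+\rho_r\varphi(\max\{y_i,y_{p_r}\}).$$
Given $z$, the $r$th mark is independent of the earlier marks, so this is the claimed expectation. Averaging over $z$ in (9) completes the induction.

Taking $i=0$ gives
$$v_L^k(0)=E\max_lM_l=\int_0^1H_k(y^\theta)\,d\theta.$$
Hence $G_2(y)=\int_0^1U(y^\theta)\,d\theta$, which is at least $\check F(y)$ by (15). At binary points, $G_2=U\le(1+\epsilon)F$. Since $G_2$ is convex, $G_2\le(1+\epsilon)\check F$ on the cube. ∎

### Proof of Proposition 4

*The instance.* Let $q\ge2$ be an integer to be chosen below, and write $[q]=\{1,\dots,q\}$. Take $dq$ factors $\tilde z_{ia}$, indexed by $i\in[d]$ and $a\in[q]$. Each has support $[0,1]$, mean $1/2$ and variance $1/4$, so it must be a fair Bernoulli variable. Each factor is the demand rate of two paths, called its left and right paths. Thus $\nu=4dq$.

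For $\mathbf a,\mathbf b\in[q]^d$, let $y(\mathbf a,\mathbf b)$ select the left paths of the factors $(i,a_i)$ and the right paths of the factors $(i,b_i)$. Define the $q^d\times q^d$ matrix
$$A_{\mathbf a\mathbf b}=F(y(\mathbf a,\mathbf b)).$$
Jensen's inequality gives $A_{\mathbf a\mathbf b}\le\sqrt d$ and $F(\mathbf 1)\le\sqrt{dq}$.

*A large eigenspace.* Put $\phi(s)=(1+e^{-s})/2$ and $\psi(s)=(1-e^{-s})^2/4$. Then
$$Ee^{-s(\tilde z_{ia}+\tilde z_{ib})}=\phi(s)^2+\psi(s)\mathbf 1\{a=b\}.$$
Let $\mathbf I$ and $\mathbf J$ be the $q\times q$ identity and all-ones matrices. By (11),
$$A=\frac1{2\sqrt\pi}\int_0^\infty\Big[\mathbf J^{\otimes d}-\big(\phi(s)^2\mathbf J+\psi(s)\mathbf I\big)^{\otimes d}\Big]s^{-3/2}\,ds.$$
The orthogonal projection $\Pi=(\mathbf I-\mathbf J/q)^{\otimes d}$ has rank $(q-1)^d$ and annihilates every tensor product containing $\mathbf J$. Therefore
$$\Pi A\Pi=-\beta\Pi,\qquad\beta=\frac1{2\sqrt\pi}\int_0^\infty\psi(s)^ds^{-3/2}\,ds\in(0,\infty),\tag{17}$$
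where $\beta$ depends only on $d$.

*A low-rank approximation.* Suppose that $S$ has the form (10) and $|S-F|\le\epsilon F$ at binary points, with $\epsilon\le1$. Let $B_r=c_{r0}+\sum_pc_{rp}$, and discard the terms with $B_r=0$. Then
$$\sum_r\sqrt{B_r}=S(\mathbf 1)\le2\sqrt{dq}.$$
Use the grid of §4.1 with $\eta$ replaced by $\eta'=\epsilon/(12\sqrt q)$. By (12) and (13), for $0\le x\le1$,
$$\Big|\sqrt x-\sum_{k:\ \eta'^2\le s_k\le\eta'^{-2}}\omega_k(1-e^{-s_kx})\Big|\le3\eta'.$$
This sum has $K=O(\ln^2(1/\eta'))$ terms.

Apply it to the $r$th radicand divided by $B_r$, and multiply by $\sqrt{B_r}$. At $y(\mathbf a,\mathbf b)$, the radicand is a function of $\mathbf a$ plus a function of $\mathbf b$. Each exponential therefore gives a matrix of rank one. Summing over $r$ and collecting the constant terms, we obtain a matrix $R$ of rank at most $NK+1$ with
$$|A_{\mathbf a\mathbf b}-R_{\mathbf a\mathbf b}|\le\epsilon\sqrt d+6\eta'\sqrt{dq}\le2\epsilon\sqrt d.$$

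*Comparison.* The matrix $\Pi R\Pi$ vanishes on a subspace of the range of $\Pi$ of dimension at least $(q-1)^d-NK-1$. By (17), $\Pi(A-R)\Pi$ acts on this subspace as multiplication by $-\beta$. Taking Frobenius norms gives
$$\beta^2\big((q-1)^d-NK-1\big)\le\|\Pi(A-R)\Pi\|_{\mathrm F}^2\le4d\epsilon^2q^{2d}.$$
Choose $q$ to be the largest integer with $q^d\le\beta^2/(2^{d+3}d\epsilon^2)$. For sufficiently small $\epsilon$, we have $q\ge2$ and $q=\Theta_d(\epsilon^{-2/d})$. Since $(q-1)^d\ge2^{-d}q^d$, it follows that
$$NK+1\ge2^{-d-1}q^d=\Omega_d(\epsilon^{-2}).$$
Finally, $K=O_d(\ln^2(1/\epsilon))$ and $\nu=4dq=O_d(\epsilon^{-2/d})$, which proves the claim. ∎
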